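# A Critical Exponent for Risk-Penalty Regularization in Learning with Augmented Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning with augmented classes* (LAC), a classifier must also recognize classes that are missing from its labeled data. Unlabeled data yield an *unbiased risk estimator* (URE) for this task, and Shu et al. penalize its negative part with a power $t$. The choice $t=1$ includes the standard ReLU and absolute value corrections, which are usually regarded as leaving the convergence rate unchanged. In this paper, we determine what the penalty costs under Tsybakov's noise condition, with matching upper and lower bounds. For the zero-one loss, it preserves every fast rate of the URE **if and only if $t\ge 3/2$**. If the mixture proportion may be overestimated, the threshold is $t\ge2$. Every non-negative Lipschitz correction is limited to the rate $N^{-1/2}$ in the sample size $N$, even where the URE attains $N^{-1}$. To keep a fast rate in expectation, a correction must tolerate negative values of order $\sqrt{\log N/N}$, and the power $t=\log N$ attains this order. We also treat arbitrary bounded losses and mini-batches, and derive exact limit laws.

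## 1 Introduction

A deployed classifier often meets classes that nobody labeled during training. *Learning with augmented classes* (LAC) asks it to assign these to one extra label while still separating the known classes. Zhang et al. [2] built an *unbiased risk estimator* (URE) for this task from unlabeled test data, and Shu et al. [1] extended it to arbitrary losses.

One part of the URE estimates a non-negative quantity but can itself be negative, which is associated with overfitting. The usual remedy passes this part through the ReLU or absolute value (ABS) function [3, 4, 6]. Shu et al. instead add $\lambda$ times the $t$-th power of its negative part. Their error bound concerns the unpenalized URE, and they tune $t$ empirically. For ReLU and ABS, earlier analyses give upper bounds of the same order $N^{-1/2}$ as for the URE [3, 4, 5].

However, the URE converges faster than $N^{-1/2}$ when the noise is low. This raises a question: *for which exponents $t$ does the penalty keep the accuracy of the URE?* Our contributions are as follows:

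- We find the worst-case rate of the penalized minimizer for all fixed $t\ge1$ and $\lambda$. The critical exponent is $3/2$ for a known mixture proportion and $2$ for an overestimated one.
- We show that the critical exponent over all bounded losses is $2$, and that $3/2$ suffices for smooth losses under a standard condition.
- We determine, up to a constant factor, how much negativity a correction must tolerate to keep a fast rate.
- We find the order of the bias caused by penalizing mini-batches, and the limit law of the error at a fixed distribution.

## 2 Preliminaries

This section fixes the setting and the assumptions.

**Learning with augmented classes.** The labels are $\{1,\dots,k,\mathtt{ac}\}$, and
$$P_{\rm te}=\theta P_{\rm kc}+(1-\theta)P_{\rm ac},\qquad 0<\theta<1,$$
where $P_{\rm kc}$ carries the known labels and $P_{\rm ac}$ carries the label $\mathtt{ac}$. We observe $n$ labeled examples from $P_{\rm kc}$ and $m$ unlabeled examples from $P_{\rm te}$, all independent. Put $N=\min\{n,m\}$. The case $k=1$ is positive-unlabeled (PU) learning. The learner uses a non-random value $\hat\theta=\theta+\varepsilon\in(0,1]$, for instance an estimate from separate data on which we condition.

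**The URE and the risk penalty.** For a loss $\mathcal L$ with values in $[0,1]$, let
$$K(f)=\mathbb E_{\rm kc}\mathcal L(f(x),y),\quad A(f)=\mathbb E_{\rm kc}\mathcal L(f(x),\mathtt{ac}),\quad U(f)=\mathbb E_{\rm te}\mathcal L(f(x),\mathtt{ac}),$$
with sample versions $\widehat K,\widehat A,\widehat U$. The test risk is $R=\theta K+R_{\rm PAC}$, where
$$R_{\rm PAC}(f)=U(f)-\theta A(f)=(1-\theta)\,\mathbb E_{\rm ac}\mathcal L(f(x),\mathtt{ac})\ge0 .$$
Set $\widehat R_{\rm PAC}=\widehat U-\hat\theta\widehat A$ and $\widehat R_{\rm LAC}=\hat\theta\widehat K+\widehat R_{\rm PAC}$. The objective of [1] is
$$\widehat J(f)=\widehat R_{\rm LAC}(f)+\omega\big(-\widehat R_{\rm PAC}(f)\big),\qquad \omega(z)=\lambda z_+^t. \tag{1}$$
We take $t\ge1$ and $\lambda\ge0$, which covers all values used in [1]. The URE is $\lambda=0$, ReLU is $(t,\lambda)=(1,1)$, and ABS is $(1,2)$.

Let $f^\star$ minimize $R$ over a model $\mathcal F$, and let $\widehat f$ be any minimizer of $\widehat J$. We assume that minimizers exist and that all quantities are measurable. Write $\mathcal E(f)=R(f)-R(f^\star)$ and
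$$V(f)=\mathbb E_{\rm te}\max_y\big(\mathcal L(f(x),y)-\mathcal L(f^\star(x),y)\big)^2 .$$
For the zero-one loss, $V(f)$ is the probability that $f$ and $f^\star$ predict different labels.

**Definition 1 (Noise condition [7, 8]).** For $0<\alpha\le1$ and $B\ge1$, condition $\mathrm N(\alpha,B)$ holds if $V(f)\le B\,\mathcal E(f)^\alpha$ for all $f\in\mathcal F$.

**Definition 2 (Complexity).** Let $\Gamma\ge0$ be the smallest number such that, for all $f\in\mathcal F$ and $G\in\{K,A,U\}$,
$$\big|(\widehat G-G)(f)-(\widehat G-G)(f^\star)\big|\le\sqrt{\Gamma V(f)}+\Gamma .$$
The complexity of the model is $d=N\,\mathbb E\Gamma$.

Since $\theta P_{\rm kc}\le P_{\rm te}$, each loss difference here has second moment at most $V(f)/\theta$. For a finite model, Bernstein's inequality therefore gives $\Pr(\Gamma>2z/(\theta N))\le6|\mathcal F|e^{-z}$, so $d\le2(1+\log(6|\mathcal F|))/\theta$. For a linear model with the zero-one loss, each loss difference is a difference of indicators of disjoint sets from VC classes. The relative deviation inequalities [8, Theorem 5.1] then give $d=O(\log N)$.

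**Definition 3 (Nontrivial model).** A model is nontrivial if it contains $f_0$ and $f_1$ that predict $(1,\mathtt{ac},\mathtt{ac})$ and $(1,1,\mathtt{ac})$, respectively, at some three points $a_1,a_2,a_3$.

Thresholds on the line and linear models with intercepts are nontrivial.

## 3 The Cost of the Risk Penalty

We begin with the sharp rate for the zero-one loss. We then turn to other losses, other corrections, and mini-batches.

### 3.1 A Sharp Estimation Error Bound

Let $q=1/(1-\alpha)$ and define
$$s=N^{-1/2}+\varepsilon_+,\qquad \Phi(s)=\min\big\{\lambda s^t,\ (\lambda s^{t-1})^q\big\}.$$

**Theorem 1.** *For the zero-one loss under $\mathrm N(\alpha,B)$,*
$$\mathbb E\,\mathcal E(\widehat f)\le C\Big[(d/N)^{\frac1{2-\alpha}}+|\varepsilon|^q+\Phi(s)\Big].$$
*If $\alpha=1$, this holds for every finite $q\ge1$. The constant depends only on $\theta,\alpha,B,t,q$.*

Appendix A contains the proof. The first two terms bound the error of the URE, so $\Phi(s)$ is the cost of the penalty. The next theorem shows that all three terms occur.

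**Theorem 2.** *Consider the zero-one loss, any nontrivial model, and $\alpha<1$. Let $\gamma=\min\{\theta,1-\theta\}/4$. There are $c,N_0>0$, depending only on $\theta,\alpha,t$, with the following property. For all $N\ge N_0$, $\lambda\ge0$ and $0\le\varepsilon\le\gamma$, there is a distribution with mixture proportion $\theta$ that satisfies $\mathrm N(\alpha,4)$, has its Bayes classifier in $\mathcal F$, and gives*
$$\mathcal E(\widehat f)\ge c\Big[N^{-\frac1{2-\alpha}}+\varepsilon^q+\min\{s,\Phi(s)\}\Big]$$
*with probability at least $c$, for every minimizer $\widehat f$.*

Appendix B contains the proof. For fixed $\lambda$ we have $\Phi(s)=O(s)$, so the two theorems match for every fixed finite nontrivial model. For linear models they match up to a logarithm in the first term.

**Corollary 1.** *Fix a finite nontrivial model, $\theta$, $B\ge4$, $t\ge1$ and $\lambda>0$. For $\alpha\in(0,1)$, consider the worst case of $\mathbb E\,\mathcal E(\widehat f)$ under $\mathrm N(\alpha,B)$, with the zero-one loss.*

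*(i) If $\varepsilon=0$, it has order $N^{-r}$, where*
$$r=\min\Big\{\frac1{2-\alpha},\ \max\Big\{\frac t2,\ \frac{t-1}{2(1-\alpha)}\Big\}\Big\}.$$
*This is the rate of the URE exactly when $t\ge\min\{2,4-3\alpha\}/(2-\alpha)$. It is so for every $\alpha$ if and only if $t\ge3/2$.*

*(ii) It has the same order as for $\lambda=0$, uniformly in $\varepsilon\in[0,\gamma]$ and for every $\alpha$, if and only if $t\ge2$.*

*Proof.* Part (i) is a comparison of exponents. The threshold is largest at $\alpha=2/3$, where it equals $3/2$. For (ii), $t\ge2$ gives $\Phi(s)\lesssim\min\{s^2,s^q\}\lesssim N^{-1}+\varepsilon^q$. If $t<2$, take $\alpha=1/2$ and $\varepsilon=N^{-1/4}$. The penalized and unpenalized errors then have orders $\varepsilon^t$ and $\varepsilon^2$. ∎

The exponent $3/2$ has a simple explanation. Suppose $f^\star$ recognizes almost all augmented instances. Then $\widehat R_{\rm PAC}(f^\star)$ is about $-N^{-1/2}$ with constant probability. Nearby classifiers share this fluctuation, so it cancels when the URE compares them. The penalty, however, rewards the learner for removing it by misclassifying augmented instances. Doing so on a set of mass $N^{-1/2}$ earns about $N^{-t/2}$, while the sampling noise on that set is $N^{-3/4}$.

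### 3.2 Arbitrary Loss Functions

The URE of [1] accepts any loss, so we next remove the restriction to the zero-one loss. Define
$$H(f)=\mathbb E_{\rm te}\Big(\sqrt{\mathcal L(f(x),\mathtt{ac})}-\sqrt{\mathcal L(f^\star(x),\mathtt{ac})}\Big)^2 .$$

**Theorem 3.** *Let $\varepsilon=0$.*

*(i) For any loss with values in $[0,1]$, condition $\mathrm N(\alpha,B)$ implies*
$$\mathbb E\,\mathcal E(\widehat f)\le C_{\alpha,B}\,(d/N)^{\frac1{2-\alpha}}+2\lambda(t/N)^{t/2}.$$

*(ii) If in addition $H(f)\le B\,\mathcal E(f)^\alpha$ on $\mathcal F$, then*
$$\mathbb E\,\mathcal E(\widehat f)\le C_{\alpha,B,t}\Big(\frac{d+\lambda^2N^{3/2-t}}{N}\Big)^{\frac1{2-\alpha}}.$$

*(iii) Fix $1\le t<2$, $\lambda>0$, and the loss $\mathcal L(p,y)=1-p_y$ on probability vectors. For all large $N$, some two-element model and distribution satisfy $\mathrm N(1,1)$ and $\mathbb E\,\mathcal E(\widehat f)\ge c_{\theta,t,\lambda}N^{-t/2}$.*

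Appendix C contains the proof. By (i) and (iii), $t=2$ is the smallest exponent that keeps the fast rates for every bounded loss.

The assumptions of (ii) hold, for a suitable $B$, whenever $\sqrt{\mathcal L}$ is Lipschitz in the model output and $\mathbb E_{\rm te}\|f-f^\star\|^2\lesssim\mathcal E(f)^\alpha$. The Lipschitz property is the self-bounding property of smooth non-negative losses [9]. It holds for the generalized cross entropy used in [1]. Indeed, for $\mathcal L=1-p_y^\nu$ with softmax probabilities $p$ and $0<\nu\le1$, the gradient in the logits satisfies $\|\nabla\mathcal L\|\le\sqrt2\,\nu(1-p_y)\le\sqrt2\,\mathcal L$.

### 3.3 How Much Negative Risk Must Be Tolerated

A different correction might seem able to remove negative values at no cost. To rule this out, allow in (1) any $\omega:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and for which $\omega(z)+Lz$ is nondecreasing. Here $L\ge0$ is fixed, and $\omega$ may depend on $n$ and $m$. Define its *tolerance* by
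$$\tau=\sup_{z\ge0}\,(z-\omega(z)).$$
The corrected term $\widehat R_{\rm PAC}+\omega(-\widehat R_{\rm PAC})$ is always at least $-\tau$. This family contains all nondecreasing penalties. It also contains all the non-negative Lipschitz corrections of Lu et al. [4], which have $\tau=0$.

**Theorem 4.** *Let $\varepsilon=0$.*

*(i) Consider the zero-one loss and any nontrivial model. For $N\ge N_0$, there is a distribution satisfying $\mathrm N(1,4)$ on which every such $\omega$ with $\tau\le N^{-1/3}$ gives*
$$\mathbb E\,\mathcal E(\widehat f)\ge c\,N^{-1/2}\exp(-CN\tau^2).$$
*The constants depend only on $\theta$ and $L$.*

*(ii) For $N\ge3$, let $t=\log N$, $\tau_0=e\sqrt{\log N/N}$ and $\lambda=\tau_0^{1-t}$. The penalty $\lambda z_+^t$ has tolerance at most $\tau_0$. For any loss with values in $[0,1]$, under $\mathrm N(\alpha,B)$, it gives*
$$\mathbb E\,\mathcal E(\widehat f)\le C_{\alpha,B}\,(d/N)^{\frac1{2-\alpha}}+4/N .$$

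Appendix D contains the proof. With $\tau=0$, part (i) shows that non-negative corrections have error of order at least $N^{-1/2}$ on problems where the URE has error $O(d/N)$. Any expected rate $N^{-r}$ with $r>1/2$ requires $\tau\gtrsim\sqrt{\log N/N}$. By (ii), the power family of [1] attains this smallest order of tolerance, with parameters that depend only on $N$.

### 3.4 Handling Mini-Batches

Corrections are often applied to each mini-batch separately [3, 4]. Let $n$ and $m$ now denote the batch sizes. With unlimited data, the objective becomes $\mathbb E\widehat J(f)$. Let $\bar f$ be any minimizer of it.

**Theorem 5.** *Consider the zero-one loss with $\varepsilon=0$ and $\alpha<1$, so that $s=N^{-1/2}$. For every model, $\mathrm N(\alpha,B)$ implies $\mathcal E(\bar f)\le C\,\Phi(s)$. For every nontrivial model and $N\ge N_0$, some distribution satisfying $\mathrm N(\alpha,4)$ has $\mathcal E(\bar f)\ge c\min\{s,\Phi(s)\}$. The constants depend only on $\theta,\alpha,B,t$.*

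Appendix E contains the proof. Thus the same function $\Phi$ gives a bias that additional data do not remove. For ReLU and ABS, its worst-case order is the inverse square root of the batch size.

## 4 Limit Laws and Examples

The distributions in the lower bounds above depend on $N$. This section shows that the slowdown also occurs at a fixed distribution, for every $t<3/2$.

### 4.1 An Exact Limit Law

Let $\psi(u)=\inf\{\mathcal E(f):f\in\mathcal F,\ R_{\rm PAC}(f)=u\}$ and $\sigma^2=\operatorname{Var}\widehat R_{\rm PAC}(f^\star)$.

**Theorem 6.** *Fix $1\le t<3/2$, $\lambda>0$, a distribution, and a model with $d=O(\log N)$. Use the zero-one loss, with $\varepsilon=0$ and $n\asymp m\to\infty$. Suppose that $\mathrm N(1/t,B)$ holds, that $R_{\rm PAC}(f^\star)=0<U(f^\star)$, and that $\psi(u)/u^t\to\kappa\in(0,\infty)$ as $u\downarrow0$. If $t=1$, suppose also that $\lambda>\kappa$. Then $\sigma\asymp N^{-1/2}$ and*
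$$\sigma^{-t}\,\mathcal E(\widehat f)\ \xrightarrow{\ \rm law\ }\ \kappa\,(\rho Z_+)^t,\qquad Z\sim\mathcal N(0,1),$$
*where $\rho=1$ if $t=1$, and $\rho=\big(1+(\kappa/\lambda)^{1/(t-1)}\big)^{-1}$ otherwise.*

Appendix F contains the proof.

### 4.2 Two Examples

**Separable data.** Take the linear model with intercepts, in any dimension, with ties broken in a fixed order. Suppose that $R(f^\star)=0$, every class has positive probability, and $P_{\rm ac}$ has a density. Then $V=\mathcal E\ge R_{\rm PAC}$.

Lowering the intercept of the $\mathtt{ac}$ score keeps all known instances correct. Each affine function $f^\star_{\mathtt{ac}}-f^\star_y$ is nonconstant, since otherwise one of the two labels would never be predicted. Hence lowering the intercept raises $R_{\rm PAC}$ continuously from $0$ towards $1-\theta$, and $\psi(u)=u$ for small $u$. Also $\sigma^2=\theta(1-\theta)/m$. For ABS, Theorem 6 gives
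$$\sqrt m\,R(\widehat f)\ \xrightarrow{\ \rm law\ }\ \sqrt{\theta(1-\theta)}\;Z_+ .$$
The limit does not depend on the dimension, the number of classes, or the margin. On the same problem, the URE has error $O(\log N/N)$.

**Thresholds with noise.** Fix $1<t<3/2$. Let $x$ be uniform on $[-1,1]$, with $\Pr(\mathtt{ac}\mid x)=0$ for $x\le0$ and $(1+x^{t-1})/2$ for $x>0$. The only known label is $1$, and $f_z$ predicts it exactly when $x\le z$, where $z\in[-1,1]$. Then $V(f_z)=|z|/2$. For $z<0$ we have $\mathcal E(f_z)=|z|/2$ and $R_{\rm PAC}(f_z)=0$. For $z\ge0$,
$$\mathcal E(f_z)=\frac{z^t}{2t},\qquad R_{\rm PAC}(f_z)=\frac z4+\frac{z^t}{4t}.$$
Theorem 6 applies with $\kappa=4^t/(2t)$. Every $\lambda>0$ gives the rate $N^{-t/2}$, whereas the URE attains the faster rate $(\log N/N)^{t/(2t-1)}$.

## 5 Related Work

**Learning with augmented classes.** The URE and the power penalty are due to [2, 1]. Hu et al. [11] carry the penalty over to partial labels. The error bounds in [1, 11] concern the unpenalized minimizer.

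**Risk correction.** The closest analyses are those of Kiryo et al. [3] and Lu et al. [4]. Hammoudeh and Lowd [6] use ABS in PU learning, Kato and Teshima [10] correct density ratio estimators, and [5] is a recent survey. The estimation error bounds in [3, 4, 10] assume that the corrected part of the risk is bounded away from zero. The correction is then inactive at $f^\star$ except with exponentially small probability. We drop this assumption, and the cost arises in the regime it excludes. The algorithm of [3] already has a tolerance parameter, and Theorem 4 identifies the order of tolerance that an objective of the form (1) needs. We know of no earlier lower bound separating the rates of corrected and uncorrected minimizers.

**Fast rates.** The noise condition and the localization argument behind the term $(d/N)^{1/(2-\alpha)}$ are standard [7, 8, 14]. Coudray et al. [12] prove fast rates for uncorrected PU learning under Massart noise, and du Plessis et al. [13] study the effect of a wrong class prior. Our contribution concerns the penalty: its cost $\Phi$, the critical exponents, the necessary tolerance, and the limit laws.

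## 6 Conclusion

We determined the statistical cost of risk-penalty regularization. For the zero-one loss, it keeps all fast rates exactly when $t\ge3/2$. The threshold becomes $2$ if the mixture proportion may be overestimated or the bounded loss is arbitrary. These results give a reason to prefer the higher powers in [1] to ReLU and ABS. They concern exact minimizers and bounded losses. They do not measure the benefit of a correction for models rich enough to interpolate the data, where that benefit may outweigh the cost found here.

## A Proof of Theorem 1

Define
$$S=\big(-\widehat R_{\rm PAC}(f^\star)\big)_+,\qquad T=\big(\mathbb E\widehat R_{\rm PAC}(f^\star)-\widehat R_{\rm PAC}(f^\star)\big)_+ .$$
Since $\mathbb E\widehat R_{\rm PAC}(f^\star)=R_{\rm PAC}(f^\star)-\varepsilon A(f^\star)\ge-\varepsilon_+$, we have $S\le T+\varepsilon_+$. Hoeffding's inequality gives $\Pr(T>z)\le e^{-Nz^2}$. With the convention $0^0=1$, integration yields
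$$\mathbb ET^p\le(p/N)^{p/2}\quad(p\ge1),\qquad \mathbb ES^p\le C_ps^p\quad(p\ge0).\tag{2}$$
As $\omega$ is non-negative and convex, every $f$ satisfies
$$\omega(-\widehat R_{\rm PAC}(f^\star))-\omega(-\widehat R_{\rm PAC}(f))\le\lambda\min\big\{S^t,\ tS^{t-1}|\widehat R_{\rm PAC}(f)-\widehat R_{\rm PAC}(f^\star)|\big\}.\tag{3}$$
Write $\mathcal E=\mathcal E(\widehat f)\le1$, $v=B\mathcal E^\alpha$, and $\Delta G=G(\widehat f)-G(f^\star)$ for any functional $G$.

**Lemma 1.** *For any loss with values in $[0,1]$, under $\mathrm N(\alpha,B)$, either $\mathcal E\le\Gamma^{1/(2-\alpha)}$ or*
$$0<\mathcal E\le6\sqrt{\Gamma v}+|\varepsilon|\,|\Delta K-\Delta A|+\lambda\min\big\{S^t,\ tS^{t-1}(|\Delta U-\hat\theta\Delta A|+4v)\big\}.\tag{4}$$

*Proof.* If $v\le\Gamma$, then $\mathcal E\le\min\{1,\Gamma\}\le\Gamma^{1/(2-\alpha)}$. Otherwise $\mathcal E>0$, and Definition 2 gives $|\Delta\widehat G-\Delta G|\le2\sqrt{\Gamma v}\le2v$ for $G\in\{K,A,U\}$. Hence
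$$\Delta\widehat R_{\rm LAC}\ge\mathcal E+\varepsilon(\Delta K-\Delta A)-6\sqrt{\Gamma v},\qquad|\Delta\widehat R_{\rm PAC}|\le|\Delta U-\hat\theta\Delta A|+4v .$$
Combine these with $\widehat J(\widehat f)\le\widehat J(f^\star)$ and (3). ∎

For the zero-one loss, $|\Delta K|$, $|\Delta A|$ and $|\Delta U|$ are at most $v/\theta$. Thus (4) implies
$$\mathcal E\le6\sqrt{\Gamma v}+2|\varepsilon|v/\theta+\lambda\min\{S^t,\ 6tS^{t-1}v/\theta\}.$$
One of the three terms is at least $\mathcal E/3$. The respective cases give:

1. $\mathcal E^{2-\alpha}\le324B\Gamma$;
2. $\mathcal E^{1-\alpha}\le6B|\varepsilon|/\theta$;
3. both $\mathcal E\le3\lambda S^t$ and $\mathcal E^{1-\alpha}\le18tB\lambda S^{t-1}/\theta$.

An inequality $\mathcal E^{1-\alpha}\le u$ implies $\mathcal E\le u^q$. This also holds for $\alpha=1$, since then $u\ge1\ge\mathcal E$. In all cases,
$$\mathcal E\le C\big[\Gamma^{1/(2-\alpha)}+|\varepsilon|^q+\Phi(S)\big].$$
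Take expectations, using Jensen's inequality for the first term and (2) for each entry of the minimum in $\Phi(S)$. ∎

## B Proof of Theorem 2

For $0<D\le\gamma$ and $0<h\le1/2$, let $Q(D,h)$ be the test distribution with the following masses:

| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| label $1$ | $\pi:=\theta-\gamma-D(1-h)/2$ | $D(1-h)/2$ | $\gamma$ |
| label $\mathtt{ac}$ | $0$ | $D(1+h)/2$ | $1-\theta-D(1+h)/2$ |

Its mixture proportion is $\theta$. We have $\pi\in[\theta/2,\theta-\gamma]$, and the last entry is at least $3\gamma$. Hence $f_0$ is a Bayes classifier.

Changing the prediction of $f_0$ at $a_2$ costs at least $Dh$. Changing it at $a_1$ or $a_3$ costs at least $2\gamma$, and at least half the mass of that point. Consequently, every $f$ that differs from $f_0$ on the support has $\mathcal E(f)\ge Dh$, and
$$V(f)\le2\mathcal E(f)+D\,\mathbf 1\{f\text{ and }f_0\text{ differ at }a_2\}.$$
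It follows that $\mathrm N(\alpha,4)$ holds whenever
$$D\le(2Dh)^\alpha .\tag{5}$$
For $\alpha<1$, this is the condition $D\le(2h)^{q-1}$. For $h=1/2$, it holds for every $\alpha\le1$.

Let $\hat p_{\rm kc}$ and $\hat p_{\rm te}$ be the empirical frequencies in the two samples. Put
$$X=\hat p_{\rm te}(a_2)-2\hat\theta\hat p_{\rm kc}(a_2),\quad Y=\hat p_{\rm te}(a_2)-\hat\theta\hat p_{\rm kc}(a_2),\quad W=\hat\theta\hat p_{\rm kc}(a_1)-\hat p_{\rm te}(a_1).$$
Then $W=-\widehat R_{\rm PAC}(f_0)$, and
$$\widehat J(f_1)-\widehat J(f_0)=X-[\omega(W)-\omega(W-Y)].\tag{6}$$
If (6) is negative, every minimizer differs from $f_0$ on the support, so $\mathcal E(\widehat f)\ge Dh$.

For $0\le\varepsilon\le\gamma$, direct calculation gives
$$\mathbb EX=Dh-\frac{\varepsilon D(1-h)}\theta\le Dh-\frac{\varepsilon D}2,\qquad \mathbb EY\ge\frac{3D}8,\qquad \mathbb EW=\frac{\varepsilon\pi}\theta\ge\frac\varepsilon2 .$$
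With constants depending only on $\theta$, the variances of $X$ and $Y$ have order $D/N$, and that of $W$ has order $1/N$. Each variable is a sum of independent terms bounded by $2/N$.

**Lemma 2.** *There are $c_0\in(0,\gamma]$ and $M_0\ge1$, depending only on $\theta$, such that if $NDh^2\ge M_0$, then with probability at least $1/5$,*
$$X<2Dh-\varepsilon D/2,\qquad Y\ge D/4,\qquad W\ge c_0s .$$
*On this event, for every $\beta\in(0,1]$ with $\beta D\le c_0s$,*
$$\omega(W)-\omega(W-\beta Y)\ge\lambda(c_0s)^{t-1}\beta D/4.\tag{7}$$

*Proof.* By the Berry–Esseen theorem, $W-\mathbb EW\ge c_0N^{-1/2}$ has probability at least $2/5$ when $c_0$ is small and $N\ge M_0$ is large. This event implies $W\ge c_0s$. By Chebyshev's inequality, the conditions on $X$ and $Y$ fail with total probability at most $C/(NDh^2)\le1/5$.

By monotonicity and convexity, the left side of (7) is at least $\omega(c_0s)-\omega(c_0s-\beta D/4)$. Finally, $w^t-(w-u)^t\ge w^{t-1}u$ for $0\le u\le w$. ∎

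It suffices to obtain each of the three terms of Theorem 2 from some choice of $(D,h)$, and then use the choice for the largest term. All choices below satisfy (5).

**First term.** Take $h=N^{-(1-\alpha)/(2-\alpha)}$ and $D=\gamma h^{q-1}$. Then $Dh=\gamma N^{-1/(2-\alpha)}$, $NDh^2=\gamma$ and $ND\to\infty$. The mean of $X$ is at most a constant multiple of its standard deviation, so Berry–Esseen gives $\Pr(X<0)\ge c$. Also $\Pr(Y<0)\le C/(ND)\to0$. When $X<0\le Y$, the difference (6) is negative.

For the other two terms we may assume $Dh\ge2M_0N^{-1/(2-\alpha)}$, since otherwise the first term dominates up to a constant. Then (5) gives $NDh^2\ge N(Dh)^{2-\alpha}/2\ge M_0$, and Lemma 2 applies.

**Second term.** Take $h=\varepsilon/4$ and $D=\gamma h^{q-1}$, so $Dh\asymp\varepsilon^q$. On the event of Lemma 2, $X<0\le Y$.

**Third term.** Let $\mu=\min\{1,\lambda s^{t-1}\}$, and take
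$$h=c_0^{t-1}\mu/8,\qquad D=c_0\min\{s,h^{q-1}\}.$$
On the event of Lemma 2, inequality (7) with $\beta=1$ gives $\omega(W)-\omega(W-Y)\ge2Dh>X$. Since $s\le1$ for large $N$,
$$Dh\asymp\min\{s\mu,\mu^q\}=\min\{s,\Phi(s)\}.\qquad∎$$

## C Proof of Theorem 3

Here $\varepsilon=0$, so $S\le T$. In (i) and (ii), the first alternative of Lemma 1 already gives the required bound, so we assume (4).

**(i)** We have $\mathcal E\le6\sqrt{\Gamma v}+\lambda T^t$. One of the two terms is at least $\mathcal E/2$, so
$$\mathcal E\le(144B\Gamma)^{1/(2-\alpha)}+2\lambda T^t .$$
Apply Jensen's inequality and (2).

**(ii)** If $S=0$, the penalty term in (4) vanishes. If $S>0$, then $R_{\rm PAC}(f^\star)\le T$. Integrate the identity
$$\ell-\ell^\star=2\sqrt{\ell^\star}\,(\sqrt\ell-\sqrt{\ell^\star})+(\sqrt\ell-\sqrt{\ell^\star})^2$$
against $(1-\theta)P_{\rm ac}\le P_{\rm te}$, where $\ell$ and $\ell^\star$ are the losses of $\widehat f$ and $f^\star$ at the label $\mathtt{ac}$. Cauchy–Schwarz gives $|\Delta R_{\rm PAC}|\le2\sqrt{Tv}+v$. The penalty term in (4) is therefore at most
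$$t\lambda T^{t-1}\min\{T,\ 2\sqrt{Tv}+5v\}\le7t\lambda T^{t-1/2}\sqrt v,$$
as one checks separately for $v\ge T$ and $v<T$. Hence $\mathcal E\le(6\sqrt\Gamma+7t\lambda T^{t-1/2})\sqrt v$, which gives
$$\mathcal E\le C(\Gamma+\lambda^2T^{2t-1})^{1/(2-\alpha)}.$$
Apply Jensen's inequality and (2) again.

**(iii)** Use $Q(D,h)$ with $D=\gamma$ and $h=c_0^{t-1}\mu/8$, where $\mu=\min\{1,\lambda s^{t-1}\}$. Regard $f_0$ and $f_1$ as one-hot predictions. Put $\beta=c_0s$, $g=(1-\beta)f_0+\beta f_1$ and $\mathcal F=\{f_0,g\}$.

Since $t<2$, we have $h/s\to\infty$. For large $N$, it follows that $V(g)=\beta^2D\le\beta Dh=\mathcal E(g)$ and $NDh^2\ge M_0$. The loss is affine, so
$$\widehat J(g)-\widehat J(f_0)=\beta X-[\omega(W)-\omega(W-\beta Y)].$$
By Lemma 2, this is negative with probability at least $1/5$. In that case $\mathcal E(\widehat f)=\beta Dh\asymp N^{-t/2}$. ∎

## D Proof of Theorem 4

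**(i)** Use $Q(D,1/2)$ with $D=N^{-1/2}$. It satisfies $\mathrm N(1,4)$, and $\mathbb EX=D/2$, $\mathbb EY=3D/4$, $\mathbb EW=0$. Identity (6) holds for every $\omega$. Put
$$\eta=\frac D{100(L+1)},\qquad w=\frac{3D}4-2\eta\ge0.73D,\qquad M=\lfloor10\tau/w\rfloor+1 .$$
Then $\omega(Mw)\ge Mw-\tau\ge0.9Mw$. By telescoping, some $z\in\{w,2w,\dots,Mw\}$ satisfies
$$\omega(z)-\omega(z-w)\ge0.9w\ge0.65D,\qquad z\le10\tau+D .$$
Consider the event
$$W\in[z,z+\eta],\qquad|Y-3D/4|\le\eta,\qquad X\le0.6D.\tag{8}$$
On it, $W-Y\in[z-w-3\eta,\ z-w]$. Since $u\mapsto\omega(u)+Lu$ is nondecreasing,
$$\omega(W)-\omega(W-Y)\ge0.65D-4L\eta\ge0.61D>X .$$
Thus (8) implies $\mathcal E(\widehat f)\ge D/2$.

It remains to bound the probability of (8). The variable $W$ is built from two independent binomial counts, whose success probabilities $\pi/\theta$ and $\pi$ are bounded away from $0$ and $1$. One count has $N$ trials. By Chebyshev's inequality, the frequency of the other is within $N^{-1/2}$ of its mean with probability at least $3/4$. Condition on such a value.

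The event $W\in[z,z+\eta]$ now asks the count with $N$ trials to lie in an interval of length at least $\eta N\asymp\sqrt N$. All points of this interval are within $CN(\tau+N^{-1/2})=o(N)$ of the mean, so it lies in $(0,N)$ for large $N$. Stirling's formula and the bound $\mathrm{KL}\le\chi^2$ give, for $0<j<N$,
$$\Pr(\mathrm{Bin}(N,p)=j)\ge\frac c{\sqrt N}\exp\Big(-\frac{(j-Np)^2}{Np(1-p)}\Big).$$
Summing over the interval yields $\Pr(W\in[z,z+\eta])\ge ce^{-CN\tau^2}$.

By Bernstein's inequality, the other two conditions in (8) fail with probability at most $4e^{-cND}=4e^{-c\sqrt N}$. This is negligible in comparison, because $N\tau^2\le N^{1/3}$. Part (i) follows.

**(ii)** For $z\ge\tau_0$ we have $\lambda z^t\ge z$, so the tolerance is at most $\tau_0$. In Theorem 3(i), the constant does not depend on $t$, and
$$2\lambda(t/N)^{t/2}=2\tau_0e^{-t}\le4/N.\qquad∎$$

## E Proof of Theorem 5

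**Upper bound.** The classifier $\bar f$ is non-random, and $\mathbb E\widehat R_{\rm LAC}=R$. Taking expectations in (3) gives
$$\mathcal E(\bar f)\le\lambda\min\Big\{\mathbb ES^t,\ t\,\mathbb E\big[S^{t-1}|\widehat R_{\rm PAC}(\bar f)-\widehat R_{\rm PAC}(f^\star)|\big]\Big\}.$$
Let $I(x)$ indicate that $\bar f$ and $f^\star$ disagree at $x$. The absolute difference is at most the unlabeled average of $I$ plus $\theta$ times its labeled average.

Replacing one sample point $x$ by an independent copy changes $S$ by at most $1/N$. Hence, by (2),
$$\mathbb E[S^{t-1}I(x)]\le\mathbb E(S+1/N)^{t-1}\,\mathbb EI(x)\le Cs^{t-1}\mathbb EI(x).$$
Therefore $\mathcal E(\bar f)\le C\lambda\min\{s^t,s^{t-1}V(\bar f)\}$. The noise condition turns this into $\mathcal E(\bar f)\le C\Phi(s)$.

**Lower bound.** Assume $\lambda>0$, and use $Q(D,h)$ with $D\le\gamma s$. For $u\in[0,1]$, define with independent binomials
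$$W_u=\frac\theta n\,\mathrm{Bin}\Big(n,\frac{\pi+uD(1-h)/2}\theta\Big)-\frac1m\,\mathrm{Bin}(m,\pi+uD),\qquad F(u)=\mathbb E(W_u)_+^t .$$
The variables $W_0$ and $W_1$ have the laws of $W$ and $W-Y$. The expectation of (6) is therefore $Dh+\lambda(F(1)-F(0))$.

Let $\varphi(z)=tz^{t-1}$ for $z>0$ and $\varphi(z)=0$ otherwise. This function is nondecreasing and integrates to $z_+^t$. Use the identity
$$\frac{d}{dp}\,\mathbb Eg(\mathrm{Bin}(n,p))=n\,\mathbb E[g(\xi+1)-g(\xi)],\qquad\xi\sim\mathrm{Bin}(n-1,p),$$
for each count. Since one trial changes $W_u$ by at most $1/N$,
$$F'(u)\le\frac D2\,\mathbb E\varphi(W_u+1/N)-D\,\mathbb E\varphi(W_u-1/N).$$

The variable $W_u/s$ has mean in $[-1,0]$, variance in a compact subset of $(0,\infty)$, and uniformly sub-Gaussian tails. Let $G_u$ be normal with the same mean and variance. By Berry–Esseen and uniform integrability, both expectations above equal $s^{t-1}(\mathbb E\varphi(G_u)+o(1))$, uniformly in $u,D,h$. Also $\mathbb E\varphi(G_u)$ is bounded away from zero. Hence $F'(u)\le-c_1Ds^{t-1}$ for large $N$, with $c_1\in(0,1]$ depending only on $\theta$ and $t$.

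Take $h=\frac{c_1}2\min\{1,\lambda s^{t-1}\}$ and $D=\gamma\min\{s,h^{q-1}\}$. Then (5) holds and the expectation of (6) is negative. Thus $\mathcal E(\bar f)\ge Dh\asymp\min\{s,\Phi(s)\}$. ∎

## F Proof of Theorem 6

Since $0<U(f^\star)=\theta A(f^\star)<1$ and $n\asymp m$, we have $\sigma\asymp N^{-1/2}$. Let $W=-\widehat R_{\rm PAC}(f^\star)$. By the central limit theorem, $W/\sigma$ converges in law to $Z$. Theorem 3(i) with $\alpha=1/t$ gives
$$\mathcal E(\widehat f)=O_p\big((\log N/N)^{t/(2t-1)}+N^{-t/2}\big)=O_p(\sigma^t),$$
because $t<3/2$.

Let $f$ be any random element of $\mathcal F$ with $\mathcal E(f)=O_p(\sigma^t)$. Then $R_{\rm PAC}(f)\le V(f)=O_p(\sigma)$. The deviations in Definition 2 are therefore $O_p(\sigma^{3/2}\sqrt{\log N})=o_p(\sigma^t)$. Since $z_+^t$ is Lipschitz on bounded sets,
$$\widehat J(f)-\widehat R_{\rm LAC}(f^\star)=\mathcal E(f)+\lambda\big(W-R_{\rm PAC}(f)\big)_+^t+o_p(\sigma^t).\tag{9}$$

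Define $\phi_w(u)=\kappa u^t+\lambda(w-u)_+^t$ for $u\ge0$. Its unique minimizer is $\rho w_+$. With probability tending to one, there is $g\in\mathcal F$ with $R_{\rm PAC}(g)=\rho W_+$ and $\mathcal E(g)\le\psi(\rho W_+)+1/N$.

Put $\hat u=R_{\rm PAC}(\widehat f)$, and apply (9) to $\widehat f$ and $g$. Using $\widehat J(\widehat f)\le\widehat J(g)$, $\psi(0)=0$ and $\psi(u)\sim\kappa u^t$, we obtain
$$\big[\mathcal E(\widehat f)-\psi(\hat u)\big]+\big[\phi_W(\hat u)-\phi_W(\rho W_+)\big]\le o_p(\sigma^t).$$
Both brackets are non-negative, so both are $o_p(\sigma^t)$.

The function $(w,u)\mapsto\phi_w(u)-\phi_w(\rho w_+)$ is continuous and homogeneous of degree $t$, and it vanishes only where $u=\rho w_+$. Since $(W/\sigma,\hat u/\sigma)$ is tight, the second bracket gives $\hat u=\rho W_++o_p(\sigma)$. The first bracket then gives
$$\mathcal E(\widehat f)=\kappa(\rho W_+)^t+o_p(\sigma^t),$$
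and the theorem follows. ∎
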